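# Adaptive Control with Self-Correcting Neural Contraction Metrics: Arbitrary Learning Errors at an Optimal Overshoot

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for adaptive control with a learned contraction metric require a small learning error, and that error degrades both the convergence rate and the steady-state bound. This paper removes the smallness requirement by adapting the last layer of the metric network together with the plant parameters. Suppose that some unknown choice of the weights satisfies the contraction condition with frozen parameters. Let $\varepsilon$ be the initial error in the parameters and weights, in the norm set by the adaptation gains. For every $\varepsilon$, the tracking error is at most $\exp(\varepsilon^2/2+\min\{\varepsilon,1\})$ times the bound available with known parameters and an exact metric. The nominal rate and steady-state bound are recovered without matching conditions or excitation, and the factor does not depend on the number of unknowns. We prove that this factor is optimal up to $e$. Without disturbances, the optimal factor is exactly $\exp(\varepsilon^2/2)$.

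## I. Introduction

An autonomous system that relies on a learned stability certificate faces two kinds of uncertainty. Its dynamics contain unknown parameters, and the certificate may be wrong wherever training data were scarce. Adaptive control corrects the first kind of error during operation. The second is usually assumed to be small.

The adaptive Neural Contraction Metric (aNCM) of Tsukamoto, Chung, and Slotine [1] accounts for both. A network approximates, with error $\epsilon_\ell$, a contraction metric of rate $\alpha$ and condition number $\chi$. Their main result [1, Theorem 4] bounds the tracking error of multiplicatively separable systems with bounded regressors, provided that
$$\alpha_{\rm NCM}=\alpha-\bar\rho\,\bar b^2\epsilon_\ell\sqrt\chi>0 ,$$
where $\bar b$ and $\bar\rho$ bound the input matrix and the inverse input weight. The certified rate is at most $\alpha_{\rm NCM}/\chi$. For disturbances of size $\bar d$, the steady-state bound is at least $\chi^{3/2}\bar d/\alpha_{\rm NCM}$, plus a leakage bias that remains when $\bar d=0$. The contraction condition also involves the derivative of the parameter estimate.

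Here we treat the learning error as another unknown to be adapted. The contraction condition is affine in the inverse metric, so a violation at the current state tells the controller in which direction to move the last layer of the network. Our contributions are as follows.

Theorem 1 gives the rate $\alpha$ and the steady-state bound $\sqrt\chi\,\bar d/\alpha$ for learning errors of any size. The parameter and learning errors enter only through an explicit overshoot factor. The contraction condition is needed only with frozen parameters, and the transient estimate uses no regressor bound. Corollary 1 shows that, on compact sets, every smooth network can be corrected in this way, even an untrained one.

Theorem 2 gives matching lower bounds on the overshoot, separately for the two kinds of error. They include the constant $1/2$ in the exponent.

#### Related Work

Contraction theory [2] leads to convex conditions for tracking control [3]. Guarantees for learned metrics rest on small approximation errors, training margins, or offline verification [4]–[7]. In these results the metric stays fixed during operation.

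For exact certificates, Lopez and Slotine [8], [9] obtain asymptotic convergence under a frozen-parameter condition by varying the adaptation gain. Regulation-triggered identification [10] recovers the nominal exponential rate for undisturbed systems. Consistent model chasing [11] gives finite mistake bounds in discrete time, and deadzone-adapted control [12] attenuates matched disturbances of unknown size. All of these start from correct controllers or Lyapunov functions. An exponential cost of adaptation in the state dimension is known for linear systems [13]. Our lower bound holds in dimension two and is expressed in the size of the initial error. We know of no earlier result that recovers the nominal bounds from an arbitrarily inaccurate metric, or that determines the optimal overshoot.

Several tools used below are classical. Praly [14] transforms the adapted vector through a fixed-point equation before using it in the controller, under a growth condition on the Lyapunov function. Our estimate is of this type, and normalization by the Lyapunov function comes from the same line of work [15]. Its variational form resembles worst-case certainty equivalence [16] and sup-convolution [17]. Gradient steps on convex stability inequalities appear in speed-gradient adaptation [18] and in the offline search for Lyapunov functions [19].

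#### Notation

We write $\|\cdot\|$ for the Euclidean, Hilbert, or induced norm, and $\mathbb S^n$ for the symmetric matrices with the Frobenius norm $\|\cdot\|_F$. Also, $\operatorname{sym}(A)=(A+A^\top)/2$ and $y_+=\max\{y,0\}$. The derivative with respect to $z$ in the direction $v$ is $\partial_v$, and $\operatorname{proj}$ is the projection onto a closed convex set.

## II. Contraction Metrics for Trajectory Tracking

We use the plant and target of [1], allowing time dependence:
$$
\begin{aligned}
\dot x&=f(t,x,\theta^*)+B(t,x,\theta^*)u+d(t),\\
\dot x_d&=f(t,x_d,\theta^*)+B(t,x_d,\theta^*)u_d(t,x_d).
\end{aligned}\tag{1}
$$
The states $x,x_d\in\mathbb R^n$ are measured, and $d$ is measurable and locally bounded. The unknown $\theta^*$ lies in a known closed convex set $\Theta\subset\mathbb R^p$. The target exists for all $t\ge0$ and stays in a set $\mathcal S_d$.

**Assumption 1.** The dynamics are affine in the parameter:
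$$f(t,q,\theta)+B(t,q,\theta)u=Y_0(t,q,u)+Y(t,q,u)\theta .$$

Multiplicatively separable systems take this form after the parameter augmentation used in [1].

Let $\tilde x=x-x_d$ and $z=(t,x,x_d)$. Fix an input weight $R(z)\succ0$ and a state-dependent coefficient matrix $A(z,\theta)$, so that
$$
A\tilde x=f(t,x,\theta)-f(t,x_d,\theta)+\big(B(t,x,\theta)-B(t,x_d,\theta)\big)u_d .\tag{2}
$$
We take $f,B,u_d,A,R^{-1}$ to be locally Lipschitz, and $B$ without arguments means $B(t,x,\theta)$. Let $v(z,u,d,\theta)=(1,\dot x,\dot x_d)$ be the velocity of $z$ given by (1) with $\theta$ in place of $\theta^*$.

Our conditions are imposed on
$$\mathcal Z=\{z:\ t\ge0,\ x_d\in\mathcal S_d,\ \|\tilde x\|<\bar r\},\qquad \bar r\in(0,\infty].$$
The results are global when $\bar r=\infty$. Fix $\alpha>0$, a design disturbance level $\bar d\ge0$, bounds $0<\underline\omega<\overline\omega$, and a margin $\mu>0$, which may be arbitrarily small. Put
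$$\chi=\overline\omega/\underline\omega,\qquad \mathcal D=\{S\in\mathbb S^n:(\underline\omega+2\mu)I\preceq S\preceq(\overline\omega-2\mu)I\}.$$
For a matrix function $S$ of $z$, define the linear operator
$$\mathcal A_v[S]=-\partial_vS+2\operatorname{sym}(AS)+2\alpha S .$$

**Assumption 2.** There is a $C^1$ function $W(z,\theta)$ such that, on $\mathcal Z\times\Theta$, we have $W\in\mathcal D$ and
$$
\mathcal A_{v(z,u,d,\theta)}[W]\preceq2BR^{-1}B^\top\tag{3}
$$
for all $\|d\|\le\bar d$ and all inputs $u=u_d-R^{-1}B^\top S^{-1}\tilde x$ with $\underline\omega I\preceq S\preceq\overline\omega I$.

This is the convex constraint of [1] with the parameter frozen. We have made explicit the inputs and disturbances along which $W$ is differentiated. The input drops out under the usual condition that $W$ is constant in $x$ along the columns of $B$. The controller is not given $W$.

If $\theta^*$ and $W$ were known, the feedback $u=u_d-R^{-1}B^\top W^{-1}\tilde x$ would give the nominal bound $\|\tilde x(t)\|\le\sqrt\chi\,r(t)$ for $\|d\|\le\bar d$ and $r_0\ge\|\tilde x(0)\|$, where
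$$
r(t)=r_0e^{-\alpha t}+\frac{\bar d}{\alpha}\big(1-e^{-\alpha t}\big),\qquad \dot r=-\alpha r+\bar d .\tag{4}
$$
This is our benchmark. From now on, $r_0>0$ is a design constant.

## III. Self-Correcting Neural Contraction Metrics

This section constructs the controller and proves its guarantees.

### A. Adjustable Metric and Control Law

Let $\mathcal W_0(z,\theta)\in\mathbb S^n$ be an offline model of $W$, such as the inverse of an aNCM. We add an adjustable last layer:
$$
\mathcal W(z,\vartheta)=\mathcal W_0(z,\theta)+\Phi(z,\theta)w,\qquad\vartheta=(\theta,w).\tag{5}
$$
The weight $w$ lies in a closed convex subset $\mathcal C$ of a separable Hilbert space $\mathcal H$, of finite or infinite dimension. The feature map $\Phi(z,\theta):\mathcal H\to\mathbb S^n$ is bounded and linear. Both $\mathcal W_0$ and $\Phi$ are $C^2$ in $(z,\theta)$, the latter in operator norm.

**Assumption 3.** For some unknown $w^*\in\mathcal C$, we have $W=\mathcal W_0+\Phi w^*$ on a neighborhood of $\mathcal Z\times\Theta$.

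Thus $\Phi w^*$ is the learning error, and it need not be small. Section IV explains how to meet this assumption. We write $\mathcal K=\Theta\times\mathcal C$ and $\vartheta^*=(\theta^*,w^*)$.

The matrix $\mathcal W$ need not be positive definite. Choose a smooth $\pi:\mathbb S^n\to[0,1]$ that equals $1$ within distance $\mu$ of $\mathcal D$ and $0$ beyond distance $2\mu$. Define
$$
\Pi(S)=\pi(S)S+(1-\pi(S))\underline\omega I,\qquad\mathcal M=\Pi(\mathcal W)^{-1}.\tag{6}
$$
Then $\underline\omega I\preceq\Pi(S)\preceq\overline\omega I$ for every $S$. The control law is
$$
u(z,\vartheta)=u_d-R^{-1}B(t,x,\theta)^\top\mathcal M(z,\vartheta)\,\tilde x .\tag{7}
$$
For $\tilde x\ne0$, let
$$
V=\tilde x^\top\mathcal M\tilde x,\qquad\rho=\sqrt{\underline\omega V},\qquad U=\log\rho,\qquad\eta=\mathcal M\tilde x/\sqrt V .\tag{8}
$$
These satisfy $\|\tilde x\|/\sqrt\chi\le\rho\le\|\tilde x\|$ and $\|\eta\|^2\le1/\underline\omega$.

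Given gains $\Gamma=(\gamma_\theta,\gamma_w)$ with $\gamma_\theta,\gamma_w>0$, we equip $\mathbb R^p\times\mathcal H$ with the norm
$$\|\xi\|_\Gamma^2=\|\xi_\theta\|^2/\gamma_\theta+\|\xi_w\|^2/\gamma_w .$$
Inner products, distances, and projections in this space refer to that norm. So do the gradient $\nabla$ and Hessian $\nabla^2$ with respect to $\vartheta$. The state gradients $\nabla_x$ and $\nabla_{x_d}$ are Euclidean.

### B. Adaptation Direction

At $(z,\vartheta)$ with $\tilde x\ne0$, let $u$ be given by (7), and set
$$
\begin{aligned}
\hat d&=\frac{\bar d\,\nabla_x\rho}{\max\{1,\|\nabla_x\rho\|\}},&\hat v&=v(z,u,\hat d,\theta),\\
E&=\partial_{\hat v}U+\alpha-\tilde x^\top\mathcal M\hat d/V,\qquad&N&=\mathcal W-\operatorname{proj}_{\mathcal D}\mathcal W .
\end{aligned}\tag{9}
$$
The scalar $E$ measures the violation of contraction at the current state. The matrix $N$ measures the violation of the eigenvalue bounds. Let
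$$
\beta=\min\{1,(2\|N\|_F/\mu-1)_+\},\qquad
J=\nabla_xU^\top Y(t,x,u)+\nabla_{x_d}U^\top Y(t,x_d,u_d).
$$
Define $g(z,\vartheta)\in\mathbb R^p\times\mathcal H$ by requiring, for all $\xi$,
$$
\langle g,\xi\rangle=J\xi_\theta-\frac{1-\beta}{2}\,\eta^\top\mathcal A_{\hat v}[\Phi\xi_w]\,\eta-\beta E_+\frac{\operatorname{tr}(N\,\Phi\xi_w)}{\|N\|_F^2}.\tag{10}
$$
The last term is zero when $\beta=0$. Since $\beta=0$ for $\|N\|_F\le\mu/2$, the map $g$ is locally Lipschitz on $\{\tilde x\neq0\}$. The first term of (10) is the adaptation signal of [1] divided by $V$. The other two correct the metric.

**Lemma 1.** *Suppose that Assumptions 1–3 hold. Let $z\in\mathcal Z$ with $\tilde x\ne0$, $\vartheta\in\mathcal K$, and $d\in\mathbb R^n$. Let $v^*=v(z,u(z,\vartheta),d,\theta^*)$ be the true velocity. Then*
$$
\partial_{v^*}U+\langle g,\vartheta-\vartheta^*\rangle\le-\alpha+\frac{\bar d+\Delta}{\rho},\qquad\Delta=\|\nabla_x\rho\|\,(\|d\|-\bar d)_+ .\tag{11}
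$$

*Proof.* Put $\xi=\vartheta-\vartheta^*$. Then $\Phi\xi_w=\mathcal W-W$, with both matrices evaluated at $\theta$.

If $\beta<1$, then $\|N\|_F<\mu$, so $\mathcal M=\mathcal W^{-1}$ near $z$. Hence $\tilde x=\sqrt V\,\mathcal W\eta$, $\eta^\top\mathcal W\eta=1$, and $\partial_{\hat v}\mathcal M=-\mathcal M(\partial_{\hat v}\mathcal W)\mathcal M$. By (2) and (7), $\partial_{\hat v}\tilde x=A\tilde x-BR^{-1}B^\top\mathcal M\tilde x+\hat d$. Therefore
$$
\partial_{\hat v}U=\eta^\top\big(A\mathcal W-BR^{-1}B^\top-\tfrac12\partial_{\hat v}\mathcal W\big)\eta+\tilde x^\top\mathcal M\hat d/V .
$$
The pair $(u,\hat d)$ is admissible in (3), so
$$
2E=\eta^\top\big(\mathcal A_{\hat v}[\mathcal W]-2BR^{-1}B^\top\big)\eta\le\eta^\top\mathcal A_{\hat v}[\Phi\xi_w]\,\eta .\tag{12}
$$

If $\beta>0$, then $N\ne0$. Since $W\in\mathcal D$, the projection inequality gives $\operatorname{tr}(N(\mathcal W-W))\ge\|N\|_F^2$.

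Substituting these two facts in (10) yields, for every value of $\beta$,
$$\langle g,\xi\rangle\le J\xi_\theta-(1-\beta)E-\beta E_+\le J\xi_\theta-E .$$
Assumption 1 gives $\partial_{v^*}U=\partial_{\hat v}U-J\xi_\theta+\nabla_x\rho^\top(d-\hat d)/\rho$. Adding the two relations and using $\tilde x^\top\mathcal M\hat d/V\le\|\hat d\|/\rho$, we get
$$
\partial_{v^*}U+\langle g,\xi\rangle\le-\alpha+\frac{\|\hat d\|+\nabla_x\rho^\top(d-\hat d)}{\rho}.
$$
Let $s=\|\nabla_x\rho\|$. For $s\ge1$, the numerator is at most $\bar d+s(\|d\|-\bar d)$. For $s<1$, it is at most $(2s-s^2)\bar d+s(\|d\|-\bar d)$. Both are at most $\bar d+\Delta$. ∎

### C. Adaptation Law

The gains must be compatible with the sensitivity of the network.

**Assumption 4.** There is $\kappa<1$ such that, on $\mathcal Z\times\mathcal K$ with $\tilde x\ne0$,
$$
\|\nabla U\|_\Gamma^2\le\kappa,\qquad\|\nabla^2U\|_\Gamma\le\kappa .\tag{13}
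$$

This condition involves neither the plant nor $W$. Proposition 1 gives gains that satisfy it.

Let $h(y)=y-1+e^{-y}$ for $y\ge0$ and $h(y)=0$ for $y\le0$. Define
$$
F(z,\vartheta)=h\big(U-\log r(t)\big),\qquad\lambda=h'\big(U-\log r(t)\big)=(1-r/\rho)_+ .\tag{14}
$$
Both vanish when $\|\tilde x\|\le r(t)$. We extend them, and every product containing $\lambda$, by zero at $\tilde x=0$. Then $F$ is $C^1$ with a locally Lipschitz derivative.

The controller has a state $a\in\mathbb R^p\times\mathcal H$, initialized at a guess $a(0)\in\mathcal K$. It applies $u(z,\hat\vartheta)$, where
$$
\hat\vartheta=\arg\max_{\vartheta\in\mathcal K}\Big\{F(z,\vartheta)-\tfrac12\|\vartheta-a\|_\Gamma^2\Big\},\tag{15}
$$
$$
\dot a=\lambda\big(g-\|g\|_\Gamma\,\mathsf n\big),\qquad\mathsf n=a+\nabla F-\hat\vartheta .\tag{16}
$$
All functions in (16) are evaluated at $(z,\hat\vartheta)$. The maximization removes the derivative of $\hat\vartheta$ from the stability analysis, and $\mathsf n$ prevents windup.

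**Lemma 2.** *Under Assumption 4, the maximizer in (15) exists for $z\in\mathcal Z$ and is the unique fixed point of the $\kappa$-contraction*
$$
\vartheta\mapsto\operatorname{proj}_{\mathcal K}\big(a+\nabla F(z,\vartheta)\big)\tag{17}
$$
*of $\mathcal K$. It is locally Lipschitz in $(z,a)$, and $\langle\mathsf n,\hat\vartheta-\vartheta^*\rangle\ge0$. Solutions of (16) satisfy $\operatorname{dist}(a,\mathcal K)\le2$ while $z\in\mathcal Z$.*

*Proof.* We have $\nabla F=\lambda\nabla U$, so $\|\nabla F\|_\Gamma\le1$. Along a unit-speed segment in $\mathcal K$, (14) gives $|\lambda'|\le(1-\lambda)\|\nabla U\|_\Gamma$ almost everywhere. The derivative of $\nabla F$ along the segment thus has norm at most
$$(1-\lambda)\|\nabla U\|_\Gamma^2+\lambda\|\nabla^2U\|_\Gamma\le\kappa .$$
Hence (17) is a contraction, and the objective in (15) is strongly concave on $\mathcal K$. Its optimality condition is the fixed-point equation, which says that $\mathsf n$ is an outer normal to $\mathcal K$ at $\hat\vartheta$. Local Lipschitz continuity follows from
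$$(1-\kappa)\|\hat\vartheta'-\hat\vartheta\|_\Gamma\le\|a'-a\|_\Gamma+\|\nabla F(z',\hat\vartheta)-\nabla F(z,\hat\vartheta)\|_\Gamma ,$$
where $\hat\vartheta'$ is the maximizer at $(z',a')$.

Finally, the map $\mathsf m(a)=a-\operatorname{proj}_{\mathcal K}a$ is nonexpansive, and $\mathsf n=\mathsf m(a+\nabla F)$. Thus $\|\mathsf n-\mathsf m(a)\|_\Gamma\le1$, and
$$
\frac{d}{dt}\,\frac12\operatorname{dist}(a,\mathcal K)^2=\langle\mathsf m,\dot a\rangle\le\lambda\|g\|_\Gamma\|\mathsf m\|_\Gamma\big(2-\|\mathsf m\|_\Gamma\big).
$$
The distance $\|\mathsf m\|_\Gamma$ starts at zero and cannot exceed $2$. ∎

### D. Stability and Robustness

**Theorem 1.** *Suppose that Assumptions 1–4 hold and that (1) is controlled by (7), (15), and (16). Let*
$$\varepsilon=\|a(0)-\vartheta^*\|_\Gamma .$$
*In each case below, a unique solution exists and obeys the stated estimate for all $t\ge0$. When $\bar r<\infty$, this requires the right-hand side of (18), (20), or (21), respectively, to stay below $\bar r$.*

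*(i) If $\|d(t)\|\le\bar d$ and $r_0\ge\|\tilde x(0)\|$, then*
$$
\|\tilde x(t)\|\le\exp\!\Big(\frac{\varepsilon^2}{2}+\min\{\varepsilon,1\}\Big)\sqrt\chi\;r(t).\tag{18}
$$
*If also $A$, $B$, and $R^{-1}$ are bounded on every subset of $\mathcal Z\times\Theta$ on which $\tilde x$ is bounded, then*
$$
\limsup_{t\to\infty}\|\tilde x(t)\|\le\sqrt\chi\,\bar d/\alpha .\tag{19}
$$

*(ii) If $d=0$, $\bar d=0$, and $r_0=\varsigma\|\tilde x(0)\|$ with $\varsigma\in(0,1]$, then*
$$
\|\tilde x(t)\|\le\exp\!\Big(\frac{\varepsilon^2}{2}+\varsigma\Big)\sqrt\chi\;e^{-\alpha t}\|\tilde x(0)\| .\tag{20}
$$

*(iii) Let $d$ be arbitrary and $r_0\ge\|\tilde x(0)\|$. If $\mathcal K$ has diameter $D<\infty$ and $\|\nabla_x\rho\|\le L$ on $\mathcal Z\times\mathcal K$ for $\tilde x\ne0$, then*
$$
\|\tilde x(t)\|\le e^{(D+2)^2/2}\sqrt\chi\,\Big(r(t)+L\int_0^te^{-\alpha(t-s)}\big(\|d(s)\|-\bar d\big)_+\,ds\Big).\tag{21}
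$$

*Proof.* By Lemma 2, the closed loop is a locally Lipschitz equation in $(x,a)$, forced by $d$. Consider its maximal solution in $\mathcal Z$, and define
$$
\mathcal L=\max_{\vartheta\in\mathcal K}\Big\{F(z,\vartheta)-\tfrac12\|\vartheta-a\|_\Gamma^2\Big\}+\tfrac12\|\vartheta^*-a\|_\Gamma^2 .\tag{22}
$$
Taking $\vartheta=\vartheta^*$ in the maximum gives
$$
\mathcal L\ge F(z,\vartheta^*)\ge h\Big(\log\frac{\|\tilde x\|}{\sqrt\chi\,r}\Big)\ge0 .\tag{23}
$$

The signals $z,a,\hat\vartheta$ are locally Lipschitz in time. Fix a time $t$ at which all are differentiable. With $z(t)$ and $a(t)$ held fixed, the objective evaluated at $\hat\vartheta(s)$ is maximal at $s=t$. The term containing the derivative of $\hat\vartheta$ therefore vanishes in the chain rule. By (4),
$$
\dot{\mathcal L}=\lambda\big(\partial_{\dot z}U+\alpha-\bar d/r\big)+\langle\dot a,\hat\vartheta-\vartheta^*\rangle .
$$
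This is zero when $\lambda=0$. When $\lambda>0$, we have $r/\rho=1-\lambda$, and we apply (16) and Lemmas 1 and 2. In both cases,
$$
r\,\dot{\mathcal L}\le-\bar d\,\lambda^2+\lambda(1-\lambda)\Delta\quad\text{almost everywhere.}\tag{24}
$$

*Estimate (18).* Since $r_0\ge\|\tilde x(0)\|$, we have $F(z(0),\cdot)=0$ and $\mathcal L(0)=\varepsilon^2/2$. Here $\Delta=0$, so $\mathcal L(t)\le\varepsilon^2/2$. By (23), it suffices to show that $h(y)\le\varepsilon^2/2$ implies $y\le\varepsilon^2/2+\min\{\varepsilon,1\}$.

For $\varepsilon\ge1$, use $h(y)\ge y-1$. For $\varepsilon<1$, the inequality $\log(1-\varepsilon)\le-\varepsilon-\varepsilon^2/2$ gives $h(\varepsilon+\varepsilon^2/2)\ge\varepsilon^2/2$, and $h$ is strictly increasing on $[0,\infty)$.

*Estimate (20).* Now $\rho\le\|\tilde x\|$ and (24) give
$$\mathcal L(t)\le\mathcal L(0)\le h(\log(1/\varsigma))+\varepsilon^2/2=\log(1/\varsigma)-1+\varsigma+\varepsilon^2/2 .$$
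By (23) and $h(y)\ge y-1$,
$$
\|\tilde x\|\le\sqrt\chi\,r\,e^{1+\mathcal L}.\tag{25}
$$
Substituting $r=\varsigma\|\tilde x(0)\|e^{-\alpha t}$ proves (20).

*Estimate (21).* Let $s=\operatorname{dist}(a,\mathcal K)\le2$. Then $\|\hat\vartheta-a\|_\Gamma\ge s$ and $\|\vartheta^*-a\|_\Gamma\le D+s$. Hence $\mathcal L\le F(z,\hat\vartheta)+D_1$, where $D_1=D^2/2+2D$. By (14), $(1-\lambda)e^F=e^{-\lambda}$. For $P=re^{\mathcal L}$, inequality (24) thus gives
$$
\begin{aligned}
\dot P&\le-\alpha P+e^{\mathcal L}(1-\lambda)\big((1+\lambda)\bar d+\lambda\Delta\big)\\
&\le-\alpha P+e^{D_1}\big(\bar d+L(\|d\|-\bar d)_+\big).
\end{aligned}
$$
Also $P(0)=r_0e^{\varepsilon^2/2}\le r_0e^{D_1}$. Integrating, and using (25) and $1+D_1\le(D+2)^2/2$, proves (21).

*Existence for all time.* Suppose that the maximal solution ends at $T<\infty$. In each case, $\mathcal L$ is bounded on $[0,T)$ and $\sup_{[0,T)}\|\tilde x\|<\bar r$. Since $F\ge0$ and $\operatorname{dist}(a,\mathcal K)\le2$, (22) gives $\|a-\vartheta^*\|_\Gamma^2\le2\mathcal L+4$. By (17), $\|\hat\vartheta-\vartheta^*\|_\Gamma\le\|a-\vartheta^*\|_\Gamma+1$.

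Thus $z,a,\hat\vartheta$ are bounded. The weight $w$ enters $g$ only through $\Phi$ and its derivatives, and $\lambda>0$ forces $\|\tilde x\|>\min_{[0,T]}r>0$. Therefore $\dot x$ and $\dot a$ are bounded. The solution has a limit at $T$ and can be continued, a contradiction.

*Estimate (19).* For $\bar d=0$, this follows from (18). For $\bar d>0$, (24) and the boundedness of $r$ give $\int_0^\infty\lambda^2dt<\infty$. Since $\rho\ge\|\tilde x\|/\sqrt\chi$,
$$(\|\tilde x\|-\sqrt\chi\,r)_+\le\lambda\|\tilde x\| ,$$
so the left side is square integrable. The additional hypothesis, with (2), (7), and (18), bounds $\dot{\tilde x}$. The left side is then Lipschitz in time, and it tends to zero by Barbalat's lemma. ∎

**Remark 1.** At $\varepsilon=0$, (18) is the nominal bound. The controller does not use $\varepsilon$. If several weights satisfy Assumptions 2 and 3, the theorem holds for each, so only the distance to the set of valid weights matters. If no disturbance bound is known, one can set $\bar d=0$ and use (21). When $\mathcal W$ does not depend on $x$, one can take $L=1$.

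**Remark 2.** The hypotheses of Theorem 1 and [1, Theorem 4] are not nested. The latter assumes an accurate network and a contraction inequality that holds along its own adaptation law. We assume the frozen inequality and a layer that can represent the error. Our transient factor can exceed the transient term of [1]. Theorem 2 shows that such a factor is unavoidable under the present hypotheses.

## IV. Practical Application of the Controller

This section shows how to meet Assumptions 3 and 4, and comments on implementation.

### A. Networks with Arbitrary Learning Errors

**Proposition 1.** *Suppose that $\Phi$ and the first two $\theta$-derivatives of $\mathcal W_0$ and $\Phi$ are bounded on $\mathcal Z\times\Theta$. There is $c>0$, depending only on these bounds and on $\Pi$, such that Assumption 4 holds with*
$$\gamma_w=c,\qquad\gamma_\theta=c/(1+\bar w)^2$$
*whenever $\|w\|\le\bar w$ on $\mathcal C$. If $\Phi$ does not depend on $\theta$, one can take $\mathcal C=\mathcal H$ and $\gamma_\theta=\gamma_w=c$.*

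*Proof.* For $\|\xi\|_\Gamma=1$, both $(1+\bar w)\|\xi_\theta\|$ and $\|\xi_w\|$ are at most $\sqrt c$. By (5), the first and second derivatives of $\mathcal W$ along $\xi$ are $O(\sqrt c)$ and $O(c)$. If $\Phi$ does not depend on $\theta$, these derivatives do not contain $w$.

The map $S\mapsto\frac12\log(\tilde x^\top\Pi(S)^{-1}\tilde x)$ has uniformly bounded first and second derivatives. Indeed, they depend on $\tilde x$ only through its direction, and $\Pi$ is constant outside a compact set. Both quantities in (13) are therefore $O(c)$. ∎

**Corollary 1.** *Let $f,B,u_d,A,R$ be time invariant, let $\mathcal S_d$ and $\Theta$ be compact, and let $\bar r<\infty$. Suppose that Assumptions 1 and 2 hold with a time-invariant $W$. Let $\mathcal W_0$ be any time-invariant $C^2$ function. For a sufficiently large ball $\mathcal C$ and sufficiently small gains, Assumptions 1–4 hold with either of the following choices, where $\Phi(z,\theta)w=w(x,x_d,\theta)$.*

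*(a) If $W-\mathcal W_0$ is smooth, take the Sobolev space $\mathcal H=H^k(\mathbb R^{2n+p};\mathbb S^n)$ with $k>n+p/2+3$.*

*(b) In general, replace $\alpha$ and $\mu$ by any smaller positive numbers, and take for $\mathcal H$ the symmetric matrix polynomials up to a sufficiently large degree.*

*Proof.* The arguments $(x,x_d,\theta)$ range over a bounded set. In (a), the Sobolev embedding into $C_b^3$ makes $\Phi$ of class $C^2$ in operator norm. Take for $w^*$ the product of $W-\mathcal W_0$ and a smooth compactly supported cutoff equal to one near that set.

In (b), lowering the rate to $\alpha'$ creates slack of at least $2(\alpha-\alpha')\underline\omega I$ in (3). Lowering $\mu$ creates slack in the eigenvalue bounds. The matrix $A$ and all velocities in (3) are bounded, so every sufficiently close $C^1$ approximation of $W$ satisfies Assumption 2 with the new constants. Polynomials are dense in $C^1$ on cubes, so one such approximation has the form $\mathcal W_0+\Phi w^*$.

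In both cases Proposition 1 supplies the gains. ∎

On a compact set, the condition on $\bar r$ in Theorem 1 limits the admissible initial tracking errors and disturbances. There is no such limit when the assumptions hold globally.

For example, take $\dot x_1=x_1+x_2$, $\dot x_2=u$, with $R=1$ and zero target. The untrained network $\mathcal W_0=I$ gives $u=-x_2$ and an unstable loop. A fixed metric therefore cannot tolerate arbitrary learning errors. The plant is controllable, so the Riccati equation for $(A+\alpha I,B)$ provides a constant solution of (3) for each $\alpha$. With $\mathcal C=\mathcal H=\mathbb S^2$, $\Phi w=w$, and $\mathcal D$ containing this solution, Theorem 1 gives global convergence at rate $\alpha$ from the same network.

### B. Remarks on Implementation

*1) Online computation.* The controller evaluates the model and the network only at the current state. It solves no semidefinite program and computes no geodesic. Iterating (17) converges to $\hat\vartheta$ with ratio $\kappa$, at the cost of one network gradient and one projection per step. Theorem 1 concerns the exact fixed point.

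*2) Errors outside the feature space.* Suppose that $W=\mathcal W_0+\Phi w^*$ takes values in $\mathcal D$, but satisfies (3) only after $2\epsilon_r\underline\omega I$ is added to the right side, where $0\le\epsilon_r<\alpha$. Since $\|\eta\|^2\le1/\underline\omega$, the right side of (12) gains at most $2\epsilon_r$, and that of (11) at most $\epsilon_r$. The inequality for $\dot P$ then gains at most $\epsilon_rP$. The same controller thus satisfies (21), with $\alpha-\epsilon_r$ in place of $\alpha$ throughout its right side, including in $r(t)$.

## V. Worst-Case Example

We now show that the factor $e^{\varepsilon^2/2}$ is necessary. A controller in this section is any deterministic causal law with a well-posed closed loop. It may use unlimited computation and arbitrarily large inputs. It knows a finite family of plants and their common network, but not which plant is selected. There are two settings.

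(a) *Parameter error only.* The network is exact, $\mathcal H=\{0\}$, and the plants differ in $\theta^*$.

(b) *Learning error only.* There is no parameter $\theta$. At time $t$, the controller may read the exact equations of the selected plant on $[0,t]$.

Some limit on model access is needed in (b), since a controller with the entire model could recompute the metric offline. The controller of Section III and that of [1] both respect this limit.

**Theorem 2.** *Fix $\alpha,\varepsilon,T>0$, $\chi>1$, and $c\in(0,1)$. In each setting there is a finite family of smooth linear time-varying plants, with two states, one input, and zero target, that has the following properties.*

*Each plant satisfies Assumptions 1–4 for $\bar r=\infty$ and every $\bar d\ge0$, with common $\mathcal K\ni0$ and $\Gamma$, and with $\|\vartheta^*\|_\Gamma=\varepsilon$. For every controller, every $\bar d\ge0$, and $x(0)=(r_0,0)^\top$ with $r_0>0$, some plant and some disturbance with $\|d\|\le\bar d$ give*
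$$
\|\tilde x(T)\|\ge c\,e^{\varepsilon^2/2}\sqrt\chi\;r(T).\tag{26}
$$

*Proof.* The plant runs through many rounds. In each round the controller must act before a sign is revealed.

*Construction.* Set $R=1$, $\underline\omega=1$, and $\overline\omega=\chi$. Choose $\gamma\in(0,1)$, $\nu>0$, $\tau\in(0,T)$, and $\mu,\omega_0,\omega_1$ with $1+2\mu<\omega_0<\omega_1<\chi-2\mu$. Let $\ell$ be a large integer and $\delta=\varepsilon\sqrt{\gamma/\ell}$.

Split $[T-\tau,T]$ into consecutive intervals
$$T_0,\ T_{1,1},T_{1,2},T_{1,3},\ \dots,\ T_{\ell,1},T_{\ell,2},T_{\ell,3}.$$
Let $\omega(t)$ be smooth and monotone, equal to $\omega_0$ before $T_0$ and to $\omega_1$ after it. Let $\psi_{k,j}\ge0$ be smooth, with integral one and support in the interior of $T_{k,j}$. Put
$$\phi_k(t)=\int_0^t(\psi_{k,1}-\psi_{k,2}),\qquad b=\delta\sqrt{\frac{\omega_1}{4\nu}}\sum_k\psi_{k,1},\qquad G=\begin{bmatrix}0&0\\1&0\end{bmatrix}.$$
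The functions $\phi_k$ take values in $[0,1]$ and have disjoint supports. For $\sigma\in[-\delta,\delta]^\ell$, the plant is $\dot x=Ax+Bu+d$, where $B=(0,b)^\top$ and
$$
A=\Big(\frac{\dot\omega}{2\omega}-\alpha-\nu\Big)I+\sum_k\sigma_k\big(\psi_{k,3}(G-G^\top)-\psi_{k,2}G\big).
$$
With $s=\sum_k\sigma_k\phi_k$ and $Q=I+sG$, define
$$W=\omega QQ^\top=\omega\begin{bmatrix}1&s\\s&1+s^2\end{bmatrix}.$$

*Contraction condition.* The matrix $W$ does not depend on the state. Since $G^2=0$, we have $\dot W=(\dot\omega/\omega)W+\dot s\,(GW+WG^\top)$. On $T_{k,3}$ we have $W=\omega I$, so the skew term of $A$ contributes nothing. Hence
$$\mathcal A_v[W]=-2\nu W-\sum_k\sigma_k\psi_{k,1}(GW+WG^\top).$$
This proves (3) outside the intervals $T_{k,1}$. On $T_{k,1}$,
$$
Q^{-1}\big(\mathcal A_v[W]-2BB^\top\big)Q^{-\top}=-\begin{bmatrix}2\nu\omega&\omega\dot s\\ \omega\dot s&2\nu\omega+2b^2\end{bmatrix}\preceq0,
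$$
because $4\nu b^2\ge\omega\dot s^2$.

*Networks.* The family consists of the plants with $\sigma\in\{-\delta,\delta\}^\ell$. Take $\mathcal K=[-\delta,\delta]^\ell$, gain $\gamma$, and $\vartheta^*=\sigma$. Then $\|\vartheta^*\|_\Gamma=\varepsilon$.

In (a), let $\vartheta=\theta$ and $\mathcal W=W$. The plant is affine in its parameter, and (3) holds on all of $\Theta=\mathcal K$. In (b), let $\vartheta=w$ and
$$
\mathcal W=\omega\begin{bmatrix}1&\sum_kw_k\phi_k\\ \sum_kw_k\phi_k&1+\delta^2\sum_k\phi_k^2\end{bmatrix}.
$$
This is affine in $w$ and equals $W$ at $w=\sigma$. For large $\ell$, both networks take values in $\mathcal D$ on $\mathcal K$, so Assumptions 1–3 hold.

In both settings, $U$ depends on $\vartheta$ only through $\hat s=\sum_k\vartheta_k\phi_k$, and $\|\nabla\hat s\|_\Gamma^2\le\gamma$. Its derivatives in $\hat s$ depend on $x$ only through its direction, so take $\|x\|=1$. As $\delta\to0$, uniformly in $t$, $x$, and $\vartheta\in\mathcal K$,
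$$
\frac{\partial U}{\partial\hat s}\to-x_1x_2,\qquad
\frac{\partial^2U}{\partial\hat s^2}\to
\begin{cases}x_1^2(x_1^2-x_2^2)&\text{in (a)},\\ 1-2x_1^2x_2^2&\text{in (b)}.\end{cases}
$$
These limits have modulus at most one. Assumption 4 therefore holds with $\kappa=(1+\gamma)/2$ for large $\ell$.

*Choice of the plant.* Apply $d=(\bar d,0)^\top$ until $T-\tau$, and $d=0$ afterwards. The input has no effect before $T-\tau$, so
$$x_1(T-\tau)\ge e^{-\nu(T-\tau)}r(T-\tau)\ge e^{-\nu(T-\tau)}(1-\tau/T)\,r(T).$$
The last step uses the concavity of $1-e^{-\alpha t}$. For $t\ge T-\tau$, remove the scalar part of $A$ by setting
$$y=e^{(\alpha+\nu)(t-T+\tau)}\sqrt{\omega_0/\omega}\;x .$$
The coordinate $y_1$ is constant on $T_0$ and on each $T_{k,1}$.

Let $(y_1,y_2)$ be the value at the end of $T_{k,1}$. Up to that time, the plant equations and the trajectory depend only on $\sigma_1,\dots,\sigma_{k-1}$. We may therefore choose $\sigma_k=\pm\delta$ so that $y_2\sin\sigma_k\le0$.

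The input has no effect on the next two intervals. On $T_{k,2}$, the coordinate $y_2$ becomes $y_2-\sigma_ky_1$. On $T_{k,3}$, the vector rotates through the angle $\sigma_k$. Its first coordinate becomes
$$y_1\cos\sigma_k-(y_2-\sigma_ky_1)\sin\sigma_k\ge(\cos\delta+\delta\sin\delta)\,y_1 .$$
After $\ell$ rounds,
$$
\|x(T)\|\ge\sqrt{\omega_1/\omega_0}\;e^{-\nu T-\alpha\tau}(1-\tau/T)\,(\cos\delta+\delta\sin\delta)^\ell\,r(T).
$$
Since $\cos\delta+\delta\sin\delta=1+\delta^2/2+O(\delta^4)$, its $\ell$th power tends to $e^{\gamma\varepsilon^2/2}$. Choose $\gamma$ near $1$, $\omega_1/\omega_0$ near $\chi$, and $\nu,\tau$ small. Then take $\ell$ large. This proves (26). ∎

**Corollary 2.** *Fix $\alpha>0$, $\chi>1$, and $\varepsilon>0$, and consider all problems satisfying Assumptions 1–4 globally with initial error $\varepsilon$. Without disturbances, the infimum of the constants $C$ for which*
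$$\|\tilde x(t)\|\le Ce^{-\alpha t}\|\tilde x(0)\|$$
*can be guaranteed for all $\tilde x(0)\ne0$ is exactly $\sqrt\chi\,e^{\varepsilon^2/2}$. With disturbances, the constant in (18) is optimal up to the factor $e^{\min\{\varepsilon,1\}}\le e$.*

*Proof.* Let $\varsigma\to0$ in (20) and $c\to1$ in (26). For the second claim, compare (18) with (26). ∎

**Remark 3.** Since $T$ is arbitrary, the convergence in (19) cannot be uniform over this class. In setting (b), the uniform error of the offline network is $O(\delta)$ and tends to zero while $\varepsilon$ stays fixed. The uniform error alone therefore does not control the overshoot at the nominal rate.

**Remark 4.** For $\bar d=0$, the example does not rely on fast dynamics. Replace $A(t)$, $B(t)$, and $\mathcal W(t)$ by $-\alpha I+(A(t/K)+\alpha I)/K$, $B(t/K)/\sqrt K$, and $\mathcal W(t/K)$. Both sides of (3) are divided by $K$, and (26) holds at time $KT$. For large $K$, both $\|A+\alpha I\|$ and $\|B\|$ are arbitrarily small.

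## VI. Conclusion

Adapting the last layer of a neural contraction metric together with the plant parameters removes the need for a small learning error. The nominal rate and steady-state bound are recovered, and the initial error affects only the overshoot. Without disturbances, the optimal worst-case overshoot is $\sqrt\chi\,e^{\varepsilon^2/2}$. With a known disturbance bound, our upper and lower bounds differ by a factor of at most $e$. Closing that gap, and finding the best constant in (21) for disturbances of unknown size, remain open.

## References

[1] H. Tsukamoto, S.-J. Chung, and J.-J. E. Slotine, "Learning-based adaptive control using contraction theory," *IEEE CDC*, 2021; arXiv:2103.02987.

[2] W. Lohmiller and J.-J. E. Slotine, "On contraction analysis for non-linear systems," *Automatica*, vol. 34, 1998.

[3] I. R. Manchester and J.-J. E. Slotine, "Control contraction metrics: Convex and intrinsic criteria for nonlinear feedback design," *IEEE Trans. Autom. Control*, vol. 62, 2017.

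[4] D. Sun, S. Jha, and C. Fan, "Learning certified control using contraction metric," *CoRL*, 2020; arXiv:2011.12569.

[5] H. Tsukamoto, S.-J. Chung, and J.-J. E. Slotine, "Contraction theory for nonlinear stability analysis and learning-based control: A tutorial overview," *Annu. Rev. Control*, vol. 52, 2021.

[6] V. Zinage, N. Harutyunyan, E. Verheyden, F. Y. Hadaegh, and S.-J. Chung, "ContractionPPO: Certified reinforcement learning via differentiable contraction layers," arXiv:2603.19632, 2026.

[7] A. Harapanahalli, S. Coogan, and A. Davydov, "Learning certified neural network controllers using contraction and interval analysis," arXiv:2603.28011, 2026.

[8] B. T. Lopez and J.-J. E. Slotine, "Universal adaptive control of nonlinear systems," *IEEE Control Syst. Lett.*, vol. 6, 2022; arXiv:2012.15815.

[9] B. T. Lopez and J.-J. E. Slotine, "Dynamic adaptation gains for nonlinear systems with unmatched uncertainties," arXiv:2311.05082, 2023.

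[10] I. Karafyllis and M. Krstic, "Adaptive certainty-equivalence control with regulation-triggered finite-time least-squares identification," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[11] D. Ho, H. M. Le, J. C. Doyle, and Y. Yue, "Online robust control of nonlinear systems with large uncertainty," *AISTATS*, 2021; arXiv:2103.11055.

[12] I. Karafyllis and M. Krstic, "Deadzone-adapted disturbance suppression control for global practical IOS and zero asymptotic gain to matched uncertainties," arXiv:2311.07938, 2023.

[13] X. Chen and E. Hazan, "Black-box control for linear dynamical systems," *COLT*, 2021.

[14] L. Praly, "Towards an adaptive regulator: Lyapunov design with a growth condition," *IEEE CDC*, 1991.

[15] L. Praly, G. Bastin, J.-B. Pomet, and Z. P. Jiang, "Adaptive stabilization of nonlinear systems," in *Foundations of Adaptive Control*, Springer, 1991.

[16] G. Didinsky and T. Başar, "Minimax adaptive control of uncertain plants," *IEEE CDC*, 1994.

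[17] J.-M. Lasry and P.-L. Lions, "A remark on regularization in Hilbert spaces," *Israel J. Math.*, vol. 55, 1986.

[18] A. L. Fradkov, "Speed-gradient scheme and its application in adaptive control problems," *Autom. Remote Control*, vol. 40, 1979.

[19] D. Liberzon and R. Tempo, "Common Lyapunov functions and gradient algorithms," *IEEE Trans. Autom. Control*, vol. 49, 2004.
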